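# Extrapolated Monte Carlo Resolving for High-Accuracy Online Play in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for Monte Carlo play in imperfect information games improve only polynomially with the number of samples. An example is the $O(T^{-1/2})$ bound for Monte Carlo Continual Resolving, which also grows with the size of the game. We give an online algorithm for two-player zero-sum games that reaches exploitability $\epsilon$ with a number of simulator calls per move that is polylogarithmic in $1/\epsilon$. The bound depends on the horizon, the number of actions and a condition number. It has no further dependence on the numbers of chance outcomes, private hands or information sets. The condition number is finite in every finite game, including games with many equilibria. The algorithm solves small sampled games and extrapolates their solutions. The guarantee concerns the strategy that the opponent actually faces. If the opponent sees the samples, no algorithm has a rate better than $T^{-1/2}$, even on well-conditioned games.

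## 1 Introduction

An online algorithm decides how to act only in the situations that come up in a match. In Markov decision processes, two facts justify doing this by sampling. A near-optimal action can be found at a cost independent of the number of states [12]. Moreover, the loss can decay exponentially with the number of samples [6], because it suffices to identify the best action.

Neither argument carries over to imperfect information games. Optimal strategies are mixed, and their probabilities depend on real-valued statistics of the whole game. Šustr, Kovařík and Lisý [19] turned continual resolving [15] into a domain-independent sampling algorithm, Monte Carlo Continual Resolving (MCCR). Their exploitability bound is proportional to $|\mathcal I|/\sqrt T$, for $|\mathcal I|$ information sets and $T$ samples per move. They found that noise in the estimated values is what limits the algorithm. Later work confirms that this noise is costly. Learning an $\epsilon$-equilibrium from playouts takes on the order of $|\mathcal I|/\epsilon^2$ samples [1, 7], and $1/\epsilon^2$ can be necessary even in $2\times2$ games [13]. Particle methods remove the dependence on the number of hidden states, but keep a polynomial rate [2].

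Our starting point is a distinction made in the experiments of [19, Section 5.2]. One can average the exploitabilities of the strategies computed in different runs, or measure the exploitability of their average. The second quantity is what an opponent can win without seeing our samples. It depends on the bias of the computation and not on its variance. The closest result we know for this measure is due to Jiang and Zhang [11]. They obtain bias $\epsilon$ in noisy matrix games from $\tilde O(1/\epsilon)$ samples of every entry, with instance-dependent constants.

We introduce Extrapolated Monte Carlo Resolving (EMCR), which reduces the dependence on the accuracy to $\mathrm{polylog}(1/\epsilon)$. It works online, in sequential games, and visits only a part of the game whose size is set by the horizon, the number of actions, the accuracy and a condition number. We first show, with no condition number, that an online player can reproduce the strategy an interior-point solver would compute on the whole game, with exponentially small error (Theorem 4.2). We then extrapolate from such strategies to a Nash equilibrium (Theorem 4.3).

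Several ingredients come from other fields. Bernoulli factories show that sampling with probability $f(p)$ can be much cheaper than estimating $f(p)$ [16], a fact used in mechanism design [4]. Cancelling bias by combining sample sizes is the generalized jackknife [17], and dimension-free bias expansions appear in [3]. The central path of a fixed linear program is known to be analytic at its endpoint [9, 18]. Our main technical contribution is analyticity with a radius that does not shrink as the game grows. It follows from an inversion lemma for operators on game trees, in the spirit of Jaffard's theorem on localized matrices [10].

## 2 Background

### 2.1 Imperfect Information Games

A game in *product form* has $H$ rounds. Round $t$ proceeds as follows.

- Chance draws a public signal $c_t$ from a distribution that depends on $c_{<t}$.
- Independently for each player $i\in\{1,2\}$, chance draws a private signal $o^i_t$ from a distribution that depends on $(i,c_{\le t},o^i_{<t})$.
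- Player $i$, in information set $I_t=(i,c_{\le t},o^i_{\le t},a^i_{<t})$, chooses one of $B\ge2$ actions $a^i_t$.

Finally, chance draws $c_{H+1}$ given $c_{\le H}$. This signal stands for everything hidden from both players. Player 1 receives $u\in[-1,1]$, an arbitrary function of all signals and actions, and player 2 receives $-u$.

The signal sets are finite but arbitrarily large. We write $p=(p_\omega)$ for the family of distributions at all chance nodes $\omega$. The set of all such families is $\mathcal P$, with norm $\|p\|=\max_\omega\|p_\omega\|_1$. The true $p$ has full support, but other members of $\mathcal P$ may contain zeros.

A *simulator call* draws one signal at a chance node or evaluates $u$ once. We set $D:=(2B)^H$. The constants $C,C_1$ and those in $O(\cdot)$ are absolute.

**Remark 2.1 (Other games).** Product form is reached by a change of measure. Suppose that the true probability of the signals, given the actions, is at most $\Lambda$ times their probability under $p$. Multiply the utility by this likelihood ratio and divide it by $\Lambda$. This divides all expected utilities by $\Lambda$ and changes nothing else. In Texas hold'em, $p$ can deal the two hands and the board from separate decks and guess each observed action uniformly. Card removal then contributes a factor below 2 to $\Lambda$, and each observed action contributes a factor $B$.

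Every finite two-player zero-sum game with perfect recall has a product form for some $\Lambda$. Let $H$ bound the number of moves of a player, and map the $B$ actions onto the legal ones. Draw each $o^i_t$ uniformly from $\mathcal I_i\cup\{\bot\}$, where $\mathcal I_i$ is the set of $i$'s information sets. Let $c_{H+1}$ be the random seed of chance. To evaluate $u$, replay the game with this seed and the listed actions. Return the utility if each $o^i$ lists the information sets that $i$ met, padded with $\bot$, and return 0 otherwise. For a fixed seed and fixed pure strategies, exactly one pair $(o^1,o^2)$ passes this test. Hence $\Lambda=\prod_i(|\mathcal I_i|+1)^H$.

### 2.2 Exploitability of Online Algorithms

The exploitability $\mathrm{expl}_i(\sigma)$ is the value of the game for player $i$ minus what $\sigma_i$ obtains against a best response. Our algorithms keep no state and use fresh private samples at every move. Their overall action probabilities therefore form a behavioral strategy, the *expected strategy*. By the exploitability of an algorithm we mean that of this strategy. An opponent faces the same strategy in every match, so the guarantees also hold in the repeated-play sense of [20].

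## 3 Domain-Independent Formulation of the Central Path

### 3.1 Strategies and Values

We use the sequence form [21], normalized by uniform play. A *sequence* is a pair $s=(I_H,a_H)$ of either player. Let $\mu$ be the distribution on sequences that picks a player by a fair coin, draws the signals from $p$, and draws the actions uniformly. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_2$ are those of $L^2(\mu)$. Products and quotients of functions are pointwise.

The operator $E_{2t-1}$ averages a function over all continuations of $I_t$, using $p$ and uniform actions. The operator $E_{2t}$ does the same from $(I_t,a_t)$. Let $\mathcal T_t$ be the space of functions of $(I_t,a_t)$ whose average over $a_t$ is zero. Set
$$\mathcal T:=\bigoplus_t\mathcal T_t,\qquad \Pi:=\sum_t(E_{2t}-E_{2t-1}).$$
Then $\Pi$ is a projection onto $\mathcal T$, and it is orthogonal when $p$ has full support.

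A strategy profile $\sigma$ is represented by $x(s)=\prod_t B\sigma(I_t,a_t)$. The profiles are exactly the nonnegative elements of $1+\mathcal T$. Let $x_t(I_t,a_t)$ be the average of $x$ over the later actions, with the later signals fixed. For $x\in1+\mathcal T$ the choice of these signals is irrelevant, and $x_0=1$. The strategy is recovered by
$$\sigma(I_t,a)=\frac{x_t(I_t,a)}{\sum_b x_t(I_t,b)},\tag{1}$$
where the denominator equals $Bx_{t-1}$.

For a sequence $s$ of player 1, let $(Kh)(s)$ be the average of $u\cdot h(s')$ over $c_{H+1}$ and over the opponent's sequences $s'$ with the same public signals. The average uses $p$ and uniform actions. For player 2, use $-u$. Thus $Kx$ is the vector of counterfactual values, normalized by chance. The operator $K$ is skew-adjoint, and $|Kx|\le1$ for every profile $x$. For two profiles,
$$2\langle Kx,x'\rangle=u(x'^1,x^2)-u(x^1,x'^2).$$
The entries of $E_j$, $\Pi$ and $K$ are polynomials in $p$, so these operators are defined for all $p$, including complex ones.

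### 3.2 Central Strategies

A pair of nonnegative functions $(x,y)$ is *feasible* if
$$(\mathrm{Id}-\Pi)(x-1)+\Pi(Kx+y)=0.\tag{2}$$
This says that $x$ is a profile and that the bonus $y$ makes each player indifferent among all strategies. For any profile $x'$ we then have $\langle Kx,x'\rangle=\langle y,x-x'\rangle\le\langle x,y\rangle$. Therefore
$$\mathrm{expl}_1(x)+\mathrm{expl}_2(x)\le2\langle x,y\rangle.\tag{3}$$
We call a feasible pair *optimal* if $xy=0$. The lemmas of this section are proved in the appendix.

**Lemma 3.1 (Central strategies).** For every $p\in\mathcal P$ and $\nu\in(0,1]$ there is exactly one feasible pair $(x^\nu,y^\nu)$ with $x^\nu y^\nu=\nu$. It satisfies $\nu/D\le x^\nu\le D$. If $p$ has full support, the pair converges as $\nu\to0$ to an optimal pair $(x^*,y^*)$ with $x^*+y^*>0$.

These pairs form the central path followed by interior-point solvers. We write $\sigma^\nu$ and $\sigma^*$ for the corresponding strategies. By (3), $\sigma^\nu$ has exploitability at most $2\nu$ and $\sigma^*$ is a Nash equilibrium.

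**Lemma 3.2 (Smoothness in the chance probabilities).** There is a radius $\rho=(\nu/D)^{O(H)}$ with the following property. For all $I$, $a$ and $p_0\in\mathcal P$, the function $p\mapsto\sigma^\nu(I,a)$ extends holomorphically to the complex ball $\|p-p_0\|<\rho$. On this ball it differs from its value at $p_0$ by at most 1.

### 3.3 The Condition Number

Let $\mathcal S$ be the support of $x^*$. When $x$ varies only on $\mathcal S$ and $y$ only outside it, the linear part of (2) is
$$Mh:=(\mathrm{Id}-\Pi)(1_{\mathcal S}h)+\Pi\big(K(1_{\mathcal S}h)+1_{\mathcal S^c}h\big).$$

**Definition 3.3 (Condition number).** The number $\kappa$ is the least $\kappa\ge1$ such that $x^*+y^*\ge1/\kappa$ and every nonzero singular value of $M$ on $L^2(\mu)$ is at least $1/\kappa$.

The first requirement plays the role of the action gap in bandit problems. The second measures the conditioning of the indifference equations. Since $M$ may have a kernel, equilibria need not be unique, and $\kappa$ is finite in every finite game.

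**Example 3.4 (Large games with bounded $\kappa$).** Take arbitrary public signals and no private ones. Let $u=(1-\delta)1[a^1=a^2]+\delta u'$, where $u'\in[-1,1]$ is any function of all signals and actions.

For $\delta=0$, the operator $K$ is $B^{-H}$ times a signed swap of the players and commutes with $\Pi$. So $\mathrm{Id}-\Pi+\Pi K$ has an inverse of norm $D^{O(1)}$ in both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. This persists for $\delta\le D^{-C}$, and (2) then has a solution with $y=0$ and $x\ge1/2$. It is the only optimal pair, so $\kappa=D^{O(1)}$ however many signals there are.

**Lemma 3.5 (Smoothness at the end of the path).** There is a radius $\rho_0=(\kappa D)^{-O(H)}$ with the following property. Let $I$ be an information set of round $t$ with $x^*_{t-1}>0$. Then $\nu\mapsto\sigma^\nu(I,a)$ extends holomorphically to $|\nu|<\rho_0$, where it differs from $\sigma^*(I,a)$ by at most 1. Every positive $\sigma^*(I,a)$ is at least $1/(\kappa D)$.

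## 4 Extrapolated Monte Carlo Resolving

The algorithm has one integer parameter $k\ge D$. It extrapolates twice, first to an infinite sample size and then to $\nu=0$. Both steps use the following weights, which depend only on $k$ and $N$.

**Lemma 4.1 (Extrapolation weights).** For every integer $N\ge4k^2$ there are weights $w^N_n$, indexed by the integers $n\in[N,4k^2N]$, such that:

- at most $k$ of them are nonzero;
- $\sum_n|w^N_n|\le2$;
- $\sum_n w^N_n\,q(1/n)=q(0)$ for every polynomial $q$ of degree less than $k$.

> **Algorithm 1: EMCR**
>
> **`SolveSample`$(I,\nu,n)$**
> 1. Grow a game from the root, keeping all actions. At each chance node reached, draw $n$ signals and use their empirical distribution.
> 2. While doing so, also keep the signals observed in $I$. If such a signal was not drawn, it gets probability zero.
> 3. Return the central strategy $\sigma^\nu(I,\cdot)$ of this sampled game.
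>
> **`Estimate`$(I,\nu)$**
> 1. With $N=k^{C_1H}$, return $\sum_n w^N_n\cdot$ `SolveSample`$(I,\nu,n)$.
>
> **`Play`$(I)$**
> 1. Let $Y=\sum_j w^{4k^2}_j\cdot$ `Estimate`$(I,1/j)$.
> 2. Set the entries of $Y$ below $1/k^2$ to zero, and spread their sum equally over the other entries.
> 3. If the result is a probability vector, sample an action from it. Otherwise act uniformly.

Our first theorem uses only `Estimate` and does not involve $\kappa$.

**Theorem 4.2 (Online play reproduces the offline strategy).** Let $\nu\in[1/k,1]$. Consider the player who samples from `Estimate`$(I,\nu)$, and acts uniformly when this vector has a negative entry. This player makes $k^{O(H^2)}$ simulator calls per move. In every game in product form, each of its action probabilities is within $2^{-k}$ of $\sigma^\nu(I,a)$. Its exploitability is at most $2\nu+2^{-k}$.

**Theorem 4.3 (EMCR bound).** EMCR makes $k^{O(H^2)}$ simulator calls per move. If $k\ge(\kappa D)^{CH}$, its exploitability is at most $2^{-k}$. In particular, exploitability $\epsilon$ is reached with
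$$(\kappa D)^{O(H^3)}+\big(\log(1/\epsilon)\big)^{O(H^2)}$$
calls per move.

The proofs are in the appendix. By Lemma 3.2, the mean of `SolveSample` is exponentially close to a polynomial in $1/n$ whose constant term is $\sigma^\nu(I,\cdot)$. This holds even when the sampled game contains a negligible fraction of the signals. By Lemma 3.5, $\sigma^\nu(I,\cdot)$ is in turn close to a polynomial in $\nu$. The remaining noise is only polynomially small, but it is almost centered, and sampling an action is linear in $Y$.

The algorithm does not need to know $\kappa$. Choosing the largest $k$ that fits the budget and using Remark 2.1 gives the following.

**Corollary 4.4 (Every finite game).** There is an absolute $c>0$ with the following property. In every finite two-player zero-sum game with perfect recall, EMCR with $T$ calls per move has exploitability at most $\exp(-T^{c/H^2})$ for all sufficiently large $T$.

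### 4.1 Practical Considerations

The theorems count simulator calls and assume that the sampled games are solved exactly. These games have $k^{O(H^2)}$ histories, and nothing is stored between moves. The exponents are too large for the stated parameters to be practical, and we report no experiments.

The condition number can also be large. It grows when some action is nearly tied, and the rescaling in Remark 2.1 can increase it when the players' private information is strongly correlated. When $k$ is below the threshold of Theorem 4.3, only the player of Theorem 4.2 has a guarantee.

## 5 Lower Bounds

The next result shows that the samples must stay private, and that polynomial dependence on $\kappa$ and $\log(1/\epsilon)$ is necessary. Both parts are standard two-point arguments.

**Proposition 5.1.** Let $H=1$ and $B=2$, and consider any algorithm making at most $T\ge1$ calls.

1. In some game with $\kappa=O(1)$, the strategy $\sigma$ it computes has $\mathbb E[\mathrm{expl}_1(\sigma)]\ge1/(20\sqrt T)$.
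2. For every $\theta\in(0,1/2]$, in some game with $\kappa=O(1/\theta)$, its expected strategy has exploitability at least $\frac\theta2e^{-3\theta^2T}$.

*Proof.* Label the actions $\pm1$. The only signal is the final one, $c\in\{\pm1\}$.

(1) Let $u=(a^1+c)a^2/2$ and $\mathbb Ec=\theta$. A strategy with mean action $m$ has exploitability $|m+\theta|/2$. For $|\theta|\le1/4$ we have $x^*\ge3/4$ and $M$ is invertible, so $\kappa=O(1)$ by compactness. Compare the means $0$ and $\theta=1/(4\sqrt T)$. By Pinsker's inequality, the two transcripts are within total variation $1/5$. The two exploitabilities of any strategy sum to at least $\theta/2$. Hence one of the two expectations is at least $\theta/5$.

(2) Let $u=ca^1$ and $\mathbb Ec=\pm\theta$. Here $x^*+y^*\ge2\theta$. With $\mathcal S$ fixed, $M$ has rank 3 for all $\theta\in[0,1/2]$, so $\kappa=O(1/\theta)$. The two transcripts have relative entropy at most $3\theta^2T$. By the Bretagnolle–Huber inequality, in one of the games the wrong action is played with probability at least $\frac14e^{-3\theta^2T}$. That action loses $2\theta$. ∎

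## 6 Conclusion

The $T^{-1/2}$ rate limits how accurately a mixed strategy can be computed from samples, but it does not limit how accurately one can be played. EMCR converges faster than every power of $T$ in every finite two-player zero-sum game with perfect recall. In well-conditioned games in product form, its cost does not depend on the number of information sets. It remains open whether the cost can be made linear in $\log(1/\epsilon)$ while staying independent of the size of the game. It would also be useful to know whether low-order extrapolation helps existing resolvers in practice.

## Appendix A: The Proofs of Theorems 4.2 and 4.3

### A.1 Local Operators

The zero-sum structure gives stability on average, that is, in $\|\cdot\|_2$. We need stability at every sequence, however unlikely. This subsection converts one into the other. Throughout it, $p$ has full support.

We group the sequences into *cells* of levels $0,\dots,3H$.

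- Level 0 has a single cell containing all sequences.
- For $1\le t\le H$, a cell of level $t$ consists of the sequences of both players with a given $c_{\le t}$.
- A cell of level $H+2t-1$ fixes $I_t$, and a cell of level $H+2t$ fixes $(I_t,a_t)$.

Thus $E_j$ is the conditional expectation given the cell of level $H+j$. Define
$$|h|_\ell:=\max\Big\{\|1_Qh\|_2\big/\sqrt{\mu(Q)}\ :\ Q\text{ a cell of level at most }\ell\Big\}.$$
Then $|h|_0=\|h\|_2$ and $|h|_{3H}=\|h\|_\infty$.

Call an operator $L$ *$\lambda$-local* if $\|L\|_2\le\lambda$ and, for every $h$ and every cell $Q$ of level $\ell\ge1$,
$$\|L(1_Qh)-1_QLh\|_2\le\lambda\sqrt{\mu(Q)}\,|h|_{\ell-1}.\tag{4}$$

**Lemma A.1 (Game operators are local).** Multiplication by $f$ is $\|f\|_\infty$-local, each $E_j$ is 2-local, and $K$ is 4-local. If $L$ is $\lambda$-local and $L'$ is $\lambda'$-local, then $L+L'$ is $(\lambda+\lambda')$-local and $LL'$ is $3\lambda\lambda'$-local.

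*Proof.* Multiplications commute with $1_Q$.

The operator $E_j$ has norm 1, and it commutes with $1_Q$ if $Q$ is a union of cells of level $H+j$. There are two other cases.

- If $Q$ has level above $H+j$, let $Q'\supseteq Q$ be the cell of level $H+j$.
- If $Q$ has level $t\le H$ with $t>\lceil j/2\rceil$, let $Q'\supseteq Q$ be the cell of level $\lceil j/2\rceil$.

In both cases $E_j1_Q=\frac{\mu(Q)}{\mu(Q')}1_{Q'}$. In the second case this holds because public signals depend only on earlier public signals. By the Cauchy–Schwarz inequality, both $\|E_j(1_Qh)\|_2^2$ and $\|1_QE_jh\|_2^2$ are at most
$$\mathbb E_\mu\big[E_j1_Q\cdot E_j|h|^2\big]=\frac{\mu(Q)}{\mu(Q')}\|1_{Q'}h\|_2^2\le\mu(Q)\,|h|_{\ell-1}^2.$$

The operator $K$ has norm at most 1 and commutes with $1_Q$ when $\ell\le H$. Private signals are conditionally independent, so $|Kh|\le2\,\mathbb E_\mu[\,|h|\mid c_{\le H}]$. This gives the pointwise bounds
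$$|Kh|\le2|h|_H,\qquad |K(1_Qh)|\le2\sqrt{\mu(Q\mid c_{\le H})}\,|h|_H.$$
For $\ell>H$, each of the two terms in (4) therefore has norm at most $2\sqrt{\mu(Q)}\,|h|_{\ell-1}$.

The claim about sums is immediate. For products, (4) implies $|L'h|_\ell\le2\lambda'|h|_\ell$ for all $\ell$. Now apply (4) to both terms of the commutator identity $[LL',1_Q]=L[L',1_Q]+[L,1_Q]L'$. ∎

In particular, $\Pi$ is $4H$-local, and $4H\le D$.

**Lemma A.2 (Inversion).** Let $\lambda,\Gamma\ge1$. If $L$ is $\lambda$-local and $\|L^{-1}\|_2\le\Gamma$, then $\|L^{-1}\|_\infty\le(2\lambda\Gamma)^{3H+1}$.

*Proof.* Suppose $\|Lh\|_\infty\le1$. Then $|h|_0\le\Gamma$. For a cell $Q$ of level $\ell\ge1$,
$$\|1_Qh\|_2\le\Gamma\|L(1_Qh)\|_2\le\Gamma\sqrt{\mu(Q)}\,\big(1+\lambda|h|_{\ell-1}\big).$$
By induction, $|h|_\ell\le(2\lambda\Gamma)^{\ell+1}$. ∎

### A.2 Central Strategies

We use the following standard quantitative form of the implicit function theorem.

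**Lemma A.3 (Implicit functions).** Let $r\le1\le V,\Gamma$. Let $F(\xi,\theta)$ be holomorphic with $\|F\|\le V$ for $\|\xi\|,\|\theta\|<r$. Suppose that $F(0,0)=0$ and that $J=\partial_\xi F(0,0)$ satisfies $\|J^{-1}\|\le\Gamma$. If $\alpha\le r^2/(32V\Gamma)$, then for $\|\theta\|<\alpha r/(4V\Gamma)$ there is a unique zero $\xi(\theta)$ of norm at most $\alpha$. It is holomorphic in $\theta$. If $F$ is real on real arguments, so is $\xi$.

*Proof.* On the ball of radius $r/2$, Cauchy's estimates bound the first two derivatives of $F$ by $2V/r$ and $16V/r^2$. Hence $\xi\mapsto\xi-J^{-1}F(\xi,\theta)$ is a $\frac12$-contraction on $\|\xi\|\le\alpha$, and it moves 0 by at most $\alpha/2$. Its iterates from 0 are holomorphic in $\theta$ and converge uniformly. ∎

**Proof of Lemmas 3.1 and 3.2.**

*Step 1: full support.* Any two real solutions of (2) have $x-x'\in\mathcal T$ and $K(x-x')+y-y'\perp\mathcal T$. Since $K$ is skew-adjoint,
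$$\langle x-x',y-y'\rangle=0.\tag{5}$$
Equation (2) splits into one affine condition on $(x^1,y^2)$ and one on $(y^1,x^2)$. By (5) and a dimension count, their direction spaces are orthogonal complements. They thus define a primal–dual pair of linear programs. The pair is strictly feasible, as $x=1$, $y=2-K1$ shows.

Such a pair has a feasible point with any prescribed positive products $xy$ [14]. It also has an optimal point with $x+y>0$ [8]. This gives the existence of $(x^\nu,y^\nu)$. Uniqueness follows from (5), because $(x-x')(\nu/x-\nu/x')<0$ wherever $x\ne x'$.

*Step 2: bounds.* Let $p\in\mathcal P$ be arbitrary, let $(x,\nu/x)$ be feasible, and put $f=Kx+\nu/x$. Since $\Pi f=0$, we have $E_{2t}f=E_{2t-1}f$ for all $t$. Hence $E_{2t-1}[(x_t-x_{t-1})f]=0$ for all $t$. Expanding $x$ into these increments gives
$$E_{2t}[xf]=x_tE_{2t}f,\qquad E_{2t-1}[xf]=x_{t-1}E_{2t-1}f.$$
Also $xf=xKx+\nu$ and $|Kx|\le1$. So both $\nu/x_t$ and $\nu/x_{t-1}$ are within 1 of $E_{2t}f$. Summing over $t$ gives $\nu/x\le\nu+2H\le D$. The bound $x\le B^H\le D$ holds for every profile. Existence for all $p\in\mathcal P$ now follows by compactness.

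*Step 3: the Jacobian.* Define
$$F(x,p):=(\mathrm{Id}-\Pi)(x-1)+\Pi(Kx+\nu/x).$$
Its derivative in $x$ is $J=\mathrm{Id}-\Pi+\Pi(K-W)$, where $W=\nu/x^2$. For any $x$ with values in $[\nu/D,D]$, the values of $W$ lie in $[\nu/D^2,D^2/\nu]$.

Let $p$ have full support and let $Jh=g$. Then $h_0:=(\mathrm{Id}-\Pi)h$ equals $(\mathrm{Id}-\Pi)g$. Taking the inner product of $Jh=g$ with $h_1:=\Pi h$ and using skew-adjointness gives
$$(\min W)\,\|h_1\|_2\le\|g\|_2+(1+\max W)\|h_0\|_2.$$
Thus $\|J^{-1}\|_2=(D/\nu)^{O(1)}$. By Lemma A.1, $J$ is $(D/\nu)^{O(1)}$-local. Lemma A.2 now yields
$$\|h\|_\infty\le(D/\nu)^{O(H)}\|Jh\|_\infty.$$
By continuity in $p$, this holds on all of $\mathcal P$.

*Step 4: continuation.* Take a positive solution $x$ at some $p_0\in\mathcal P$, and let $r=\nu/(10D)$. For complex $p$ within $r$ of $p_0$, the norms $\|E_j\|_\infty$ and $\|K\|_\infty$ are at most $(1+r)^{2H+1}\le2$. So $F$ is holomorphic and bounded by $D^{O(1)}$ within distance $r$ of $(x,p_0)$.

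Lemma A.3 extends the solution holomorphically to a ball of radius $\rho=(\nu/D)^{O(H)}$ around $p_0$. The extension stays within $r$ of $x$, so it is positive for real $p$. Two positive solutions at $p_0$ would give two at nearby points of full support, contrary to Step 1. This proves uniqueness on $\mathcal P$.

Formula (1) has the following elementary property:
$$x_{t-1}\ge\gamma\ \text{ and }\ \|x'-x\|_\infty\le\gamma/4\quad\Longrightarrow\quad|\sigma'(I_t,a)-\sigma(I_t,a)|\le1.\tag{6}$$
The denominator stays nonzero, and $x'$ may be complex. Taking $\gamma=\nu/D$ proves Lemma 3.2.

*Step 5: the limit.* Let $p$ have full support. For an optimal pair $(x',y')$, identity (5) gives
$$\mathbb E_\mu[x'/x^\nu+y'/y^\nu]=1.$$
The path is bounded by Step 2. Any limit point $(x^*,y^*)$ is optimal, and by the last identity it is positive wherever some optimal pair is. By Step 1, $v:=x^*+y^*$ is therefore positive. Passing to the limit gives
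$$\mathbb E_\mu\big[(x'+y')/v\big]=1\quad\text{for every optimal }(x',y').\tag{7}$$
Two limit points have the same supports and satisfy $\mathbb E_\mu[v'/v+v/v']=2$. Hence they coincide. ∎

### A.3 The End of the Path

**Proof of Lemma 3.5.** The function $v=x^*+y^*$ takes values in $[1/\kappa,D]$. We rescale the variables, as in the analyses of [9, 18]:
$$(x,y)=\big(v(1+\xi),\ \eta/v\big)\text{ on }\mathcal S,\qquad (x,y)=\big(\eta/v,\ v(1+\xi)\big)\text{ outside }\mathcal S.$$
Equation (2) becomes $U\xi+R\eta=0$. Here $U\xi=M(v\xi)$, and $R\eta$ is given by the formula for $M$, with $\mathcal S$ and $\mathcal S^c$ exchanged, applied to $\eta/v$. The condition $xy=\nu$ becomes $\eta=\nu/(1+\xi)$.

Let $P$ be the orthogonal projection onto $\ker U$, and let $U^+$ be the pseudoinverse of $U$. We need three facts.

*(i) $P1=0$.* For a small real $\xi\in\ker U$, the choice $\eta=0$ gives an optimal pair. By (7), $\mathbb E_\mu\xi=0$.

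*(ii) If $P\eta=0$, then $R\eta$ lies in the range of $U$.* Let $d$ be the number of sequences. The real solutions of $U\xi+R\eta=0$ form a space of dimension at least $d$. By (5), $\langle\xi,\eta\rangle=0$ on this space. We may add any element of $\ker U$ to $\xi$, so every $\eta$ that occurs is orthogonal to $\ker U$. The $\eta$ that occur form a space of dimension at least $d-\dim\ker U$. They therefore fill $(\ker U)^\perp$.

*(iii) Both $\|P\|_\infty$ and $\|U^+\|_\infty$ are at most $(\kappa D)^{O(H)}$.* The nonzero singular values of $U$ are at least $\kappa^{-2}$. On the circle $|z|=\kappa^{-4}/2$, the operator $z-U^*U$ thus has an inverse of $\|\cdot\|_2$-norm at most $2\kappa^4$. It is $D^{O(1)}$-local by Lemma A.1. By Lemma A.2, the inverse has $\|\cdot\|_\infty$-norm $(\kappa D)^{O(H)}$. The claim follows from $\|U^*\|_\infty=D^{O(1)}$ and the formulas
$$P=\frac1{2\pi i}\oint(z-U^*U)^{-1}dz,\qquad U^+=-\frac1{2\pi i}\oint(z-U^*U)^{-1}U^*\,\frac{dz}z.$$

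Now define
$$G(\xi,\nu):=(\mathrm{Id}-P)\xi-P\frac1{1+\xi}+\nu\,U^+R\frac1{1+\xi}.$$
By (i), $G(0,0)=0$. Also $\partial_\xi G(0,0)=\mathrm{Id}$. By (iii), $G$ is bounded by $(\kappa D)^{O(H)}$ for $\|\xi\|_\infty,|\nu|<1/2$. Lemma A.3 gives a holomorphic zero $\xi(\nu)$ on a disc of radius $\rho_0=(\kappa D)^{-O(H)}$. We choose $\alpha$ and $\rho_0$ small enough that the corresponding $x$ stays within $1/(4\kappa D)$ of $x^*$.

Let $\nu\in(0,\rho_0)$ and $\eta=\nu/(1+\xi(\nu))$. Applying $P$ to $G=0$ gives $P\eta=0$. Applying $U$ and using (ii) gives $U\xi+R\eta=0$. We have found a positive feasible pair with $xy=\nu$, and by uniqueness it is $(x^\nu,y^\nu)$.

Every value of $x^*$ is either zero or at least $1/\kappa$. Hence every positive $x^*_t$ is at least $1/(\kappa B^{H-t})$. The first claim now follows from (6) with $\gamma=1/(\kappa D)$. The second follows from (1) and $Bx^*_{t-1}\le B^t$. ∎

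### A.4 Sampled Games

Let $X\in\mathcal P$ be obtained by drawing one signal at every chance node, independently, and placing a point mass on it. Then $\mathbb EX=p$. Let $\hat p_n$ be the average of $n$ independent copies $X_1,\dots,X_n$.

The function `SolveSample` reveals $\hat p_n$ at the nodes it visits. Under $\hat p_n$, equation (2) at a sequence of the sampled game involves only sequences of that game, since all others have coefficient zero. By uniqueness in Lemma 3.1, `SolveSample` returns exactly the strategy $\sigma^\nu(I,\cdot)$ of the full game with chance probabilities $\hat p_n$.

The distance $\|\hat p_n-p\|$ need not be small. The next lemma does not require it to be.

**Lemma A.4 (Bias expansion).** Suppose that $\Phi:\mathcal P\to\mathbb R$ has the extension property of Lemma 3.2 with radius $\rho$. For every $m\ge1$ there is a polynomial $q$ of degree less than $m$ with $q(0)=\Phi(p)$ and
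$$\big|\mathbb E\Phi(\hat p_n)-q(1/n)\big|\le\Big(\frac{4m}{\rho\sqrt n}\Big)^m\qquad\text{whenever }\rho\sqrt n\ge4m.$$
Moreover, $\Pr\big[|\Phi(\hat p_n)-\mathbb E\Phi(\hat p_n)|>\delta\big]\le2e^{-\delta^2\rho^2n/2}$.

*Proof.* Cauchy's estimate on a polydisc of radii $\rho/j$ gives, everywhere on $\mathcal P$,
$$\big|\Phi^{(j)}[d_1,\dots,d_j]\big|\le(j/\rho)^j\prod_i\|d_i\|.\tag{8}$$
Changing one $X_i$ therefore changes $\Phi(\hat p_n)$ by at most $2/(\rho n)$. The last claim is then McDiarmid's inequality.

Let $d_i=X_i-p$, so that $\mathbb Ed_i=0$ and $\|d_i\|\le2$. Let $\bar d$ be their average, and put $\varphi(t)=\mathbb E\Phi(p+t\bar d)$. Then
$$\varphi^{(j)}(t)=n^{-j}\sum_{i_1,\dots,i_j}\mathbb E\,\Phi^{(j)}(p+t\bar d)[d_{i_1},\dots,d_{i_j}].$$
Group the tuples by the partition of $\{1,\dots,j\}$ into positions with equal indices. A partition with $b$ blocks corresponds to $n(n-1)\cdots(n-b+1)$ tuples.

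At $t=0$, each expectation depends only on the partition, and it vanishes if some block is a singleton. For $j\ge1$, the number $\varphi^{(j)}(0)$ is thus a polynomial in $1/n$ of degree less than $j$ with no constant term. We set $q(1/n):=\sum_{j<m}\varphi^{(j)}(0)/j!$. By Taylor's theorem, it remains to bound $|\varphi^{(m)}(t)|/m!$ for $t\in[0,1]$.

Fix an $m$-tuple in which exactly $s$ indices occur once. Suppose we replace $d_i$ by zero inside $\bar d$ for a nonempty set of these $s$ indices. The base point stays in $\mathcal P$. The expectation becomes zero, because some independent centered $d_i$ now enters only linearly.

We may therefore replace $\Phi^{(m)}(p+t\bar d)$ by its alternating sum over all subsets of the $s$ indices, without changing the expectation. This sum is an $s$-fold finite difference with steps $td_i/n$. By (8), the expectation has absolute value at most
$$\big((m+s)/\rho\big)^{m+s}\,2^{m+s}n^{-s}\le(4m/\rho)^{m+s}n^{-s}.$$

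The partition of this tuple has at most $(m+s)/2$ blocks. Its total contribution to $\varphi^{(m)}(t)$ is thus at most
$$n^{-m}\,n^{(m+s)/2}\,(4m/\rho)^{m+s}n^{-s}=\Big(\frac{4m}{\rho\sqrt n}\Big)^{m+s}\le\Big(\frac{4m}{\rho\sqrt n}\Big)^{m}.$$
There are at most $m!$ partitions, which proves the bound. ∎

**Proof of Lemma 4.1.** We follow the classical grid argument [5]. Let $\|q\|$ be the maximum of $|q|$ on $[0,1/N]$. Markov's inequality for polynomials gives $\|q'\|\le2k^2N\|q\|$. Every point of the interval is within $1/(4k^2N)$ of a node $1/n$. Hence
$$|q(0)|\le\|q\|\le2\max_n|q(1/n)|.$$
By the Hahn–Banach theorem, the functional $q\mapsto q(0)$ is represented by weights of $\ell_1$-norm at most 2. Minimizing this norm subject to the $k$ linear conditions is a linear program. A basic optimal solution has at most $k$ nonzero weights. ∎

**Lemma A.5 (Accuracy of `Estimate`).** Let $C_1$ be a large enough integer, let $\nu\in[k^{-6},1]$, and let $Y$ be the output of `Estimate`$(I,\nu)$. Then:

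1. $\sum_aY_a=1$ and $\|Y\|_1\le2$.
2. $|\mathbb EY_a-\sigma^\nu(I,a)|\le2^{-4k}$ for all $a$.
3. With probability at least $1-2^{-4k}$, we have $|Y_a-\sigma^\nu(I,a)|\le k^{-10}$ for all $a$.

The function makes $k^{O(H^2)}$ simulator calls.

*Proof.* The first claim holds because the weights sum to 1 and have $\ell_1$-norm at most 2.

Since $k\ge D\ge4$, Lemma 3.2 gives $\rho=k^{-O(H)}$. Choose $C_1$ so that $\rho\sqrt N\ge k^{20}$. Lemma A.4 with $m=k$ then bounds the bias by $2(4k^{-19})^k\le2^{-4k}$.

Next apply Lemma A.4 with $m=1$ and $\delta=k^{-10}/4$. There are at most $kB\le k^2$ sampled probabilities. All of them are within $k^{-10}/2$ of their targets, except with probability $2k^2e^{-k^{20}/32}\le2^{-4k}$. This gives the third claim.

Finally, there are at most $k$ sampled games. Each has $n=k^{O(H)}$ and takes $((n+1)B)^{O(H)}$ calls to build. ∎

### A.5 Extrapolated Monte Carlo Resolving

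Both proofs use the following observation. Suppose a strategy is within $\ell_1$-distance $\beta$ of $\sigma$ at every information set that $\sigma$ can reach. The two strategies can be coupled so that, against any opponent, their plays differ with probability at most $H\beta/2$. Their exploitabilities therefore differ by at most $H\beta$. We also use $B,H\le k$.

**Proof of Theorem 4.2.** By Lemma 3.1 and (1), $\sigma^\nu(I,a)\ge\nu/D^2\ge k^{-3}$. On the event in Lemma A.5(3), the vector $Y$ is therefore a probability vector. Outside this event, the distribution played differs from $Y$ by at most 3 in each entry. So each action probability is within $4\cdot2^{-4k}$ of $\sigma^\nu(I,a)$. By (3) and the observation, the exploitability is at most $2\nu+4k^22^{-4k}\le2\nu+2^{-k}$. The number of calls is given by Lemma A.5. ∎

**Proof of Theorem 4.3.** The function `Play` calls `Estimate` at most $k$ times, with $\nu$ between $1/(16k^4)\ge k^{-6}$ and $1/(4k^2)$. This gives the bound on the number of calls.

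Choose $C$ so that $k\ge(\kappa D)^{CH}$ implies $k\ge\kappa D$ and $k\ge1/\rho_0$. Fix an information set $I$ that the player can reach under $\sigma^*$, and write $\sigma^*$ for $\sigma^*(I,\cdot)$.

By Lemma 3.5, the $j$-th Taylor coefficient of $\nu\mapsto\sigma^\nu(I,a)$ at zero is at most $k^j$ in absolute value. For $\nu\le1/(4k^2)$, the terms of degree at least $k$ thus sum to at most $2(4k)^{-k}\le2\cdot2^{-4k}$. Lemma 4.1 gives
$$\Big|\sum_jw_j^{4k^2}\sigma^{1/j}(I,a)-\sigma^*_a\Big|\le4\cdot2^{-4k}.$$

Let $Y$ be the vector in line 1 of `Play`. By Lemma A.5, its entries sum to 1, and
$$\|Y\|_1\le4,\qquad\|\mathbb EY-\sigma^*\|_1\le6k\,2^{-4k}.$$
Moreover, outside an event of probability $k2^{-4k}$,
$$\|Y-\sigma^*\|_\infty\le2k^{-10}+4\cdot2^{-4k}\le k^{-6}.\tag{9}$$

Each entry of $\sigma^*$ is zero or at least $1/k$. When (9) holds, line 2 therefore keeps exactly the support of $\sigma^*$ and produces a probability vector. This vector is $LY$, where $L$ is the fixed linear map that spreads the mass outside that support equally over it. The map $L$ fixes $\sigma^*$ and does not increase the $\ell_1$-norm.

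When (9) fails, the distribution played is within $\ell_1$-distance 5 of $LY$. The expected strategy at $I$ is thus within
$$\|L(\mathbb EY-\sigma^*)\|_1+5k\,2^{-4k}\le11k\,2^{-4k}$$
of $\sigma^*$. The strategy $\sigma^*$ is not exploitable, so the observation bounds the exploitability of EMCR by $11k^22^{-4k}\le2^{-k}$.

The last claim follows by taking the least integer $k\ge\max\{(\kappa D)^{CH},\log_2(1/\epsilon)\}$. ∎
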